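# Seeding without seeing the data: lower bounds for every coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed form of $k$-variates++ (Nock, Canyasse, Boreli and Nielsen), a coordinator that never sees a data point chooses $k$ centers from the potentials reported by the nodes. The expected cost is at most $(2+\ln k)(10\phi_{\rm opt}+6\phi_s)$, where $\phi_s$ is the spread of the nodes. We ask what any other coordinator could achieve with the same messages.

We show that none does better than $(1-o(1))\ln k\cdot(2\phi_{\rm opt}+\phi_s)$, whatever its memory or computing power, and that neither constant in this lower bound can be raised. In particular, $k$-means++ is asymptotically optimal, *leading constant included*, among all rules that pick centers from distances to earlier centers. We then show that the logarithm survives in $\mathbb R^3$ for every rule that sees only nearest-center distances and meets any one of three mild conditions. Earlier logarithmic lower bounds concern particular rules.

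## 1 Introduction

The $k$-means++ seeding of Arthur and Vassilvitskii [1] needs to know only how far each point is from its nearest center. Nock et al. [14] exploit this in D$k$-means++, a distributed algorithm derived from their $k$-variates++. The data sit on *Forgy nodes*, which can sample uniformly and report their potential. A coordinator decides which node samples next. It may compute heavily but may not handle data.

The coordinator of [14] uses almost none of its power: it samples proportionally to the latest reports. A better one might remember all reports, infer the geometry, and avoid nodes that look like noise.

Existing lower bounds do not exclude this. The one in [14] is linear in the noise and has no factor $\log k$. The logarithmic ones are for $k$-means++ itself [1, 4, 5, 10, 11, 15] or for specific variants [2, 9]. Reddy [15] recently determined the ratio of $k$-means++ exactly, but his extremal inputs for large $k$, like those of [1], are easy for farthest-first traversal. The $\Omega(mk)$ time bound of Mettu and Plaxton [13] for $m$ points covers all algorithms, but does not constrain one that inspects $mk$ distances, as $k$-means++ does.

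**Our contribution** — We prove lower bounds against all coordinators. Informally, in the worst case,

$$\text{expected cost of any coordinator}\ \ge\ (\ln k-\ln\ln k-O(1))\cdot(2\cdot\text{optimum}+\text{spread}).$$

Without spread, this matches the ratio of $k$-means++ to leading order. For the spread we prove the matching upper bound, lowering the coefficient 6 of [14] to $1+\varepsilon$ at the price of a larger constant on the optimum.

These instances need dimension of order at least $\log k$. In fixed dimension only a bounded number of separated clusters fit at a given distance from a center, so one might expect a coordinator with memory to reach a constant ratio. Our main construction defeats this in $\mathbb R^3$. It forces the rule to open a scaffold of centers that approaches the clusters without revealing where they are.

| Ref. | Previous result | This paper |
|---|---|---|
| [14] | D$k$-means++ has coefficients $(10,6)$ on $(\phi_{\rm opt},\phi_s)$ | every coordinator needs at least $(2,1)$; the infimum of the second is 1 |
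| [1, 15] | $k$-means++ has ratio $2\ln k+O(1)$ | every rule has ratio $\ge2\ln k-2\ln\ln k-O(1)$ |
| [10] | $k$-means++ with $\Delta$ extra centers has ratio $\ge2B_{k,\Delta}$ | every rule has ratio $\ge 2B_{k,\Delta+1}$ |
| [4] | $k$-means++ has ratio $\Omega(\log k)$ in $\mathbb R^2$ | every regular rule has ratio $\Omega(\log k)$ in $\mathbb R^3$ |

*Table 1: Comparison with the state of the art. $B_{k,\Delta}$ is defined in Section 2 and "regular" in Section 4.*

Section 2 defines coordinators, Section 3 treats the leading constants, and Section 4 treats three dimensions. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Coordinators

Node $i\in[n]$ holds a multiset $\mathcal A_i\subset\mathbb R^d$ of size $m_i$ and centroid $c(\mathcal A_i)$. The data set $\mathcal A$ is the union of these multisets. Write

$$\phi(A;\mathcal C)=\sum_{a\in A}\min_{c\in\mathcal C}\|a-c\|^2,\qquad \phi_{\rm opt}=\min_{|\mathcal C|\le k}\phi(\mathcal A;\mathcal C),\qquad \phi_s=\sum_i\phi(\mathcal A_i;c(\mathcal A_i)),$$

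and let $H_j=1+\frac12+\dots+\frac1j$.

> **Protocol** ($\Delta\ge0$ extra rounds; $\Delta=0$ unless stated)
>
> The coordinator is given $k$, $\Delta$ and the sizes $m_i$. Start with $\mathcal C=\emptyset$ and repeat $k+\Delta$ times:
>
> 1. the coordinator picks a node;
> 2. that node draws one of its points uniformly, and the point joins $\mathcal C$;
> 3. every node $i$ reports $\phi(\mathcal A_i;\mathcal C)$.
>
> **Output:** $\mathcal C$, of cost $\phi=\phi(\mathcal A;\mathcal C)$.

**Definition 1.** A *coordinator* is any strategy for step 1 that depends on private random bits and on all previous picks and reports. When every node holds one point, we call it a *seeding rule*. The *ratio* of a rule on a class of inputs is the supremum of $\mathbb E[\phi]/\phi_{\rm opt}$ over inputs in the class with $\phi_{\rm opt}>0$.

Farthest-first traversal and $D^\alpha$ seeding [2] are seeding rules. D$k$-means++ picks its first node proportionally to size, and later nodes proportionally to their last report. With one point per node it is $k$-means++. (In [14] the first node is uniform. The two conventions agree for equal sizes, which all our lower-bound instances have.)

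We state our bounds using the *equal-mass process* of Kaplan and Naori [10]. For integers $k,\Gamma\ge1$, start a counter at $u=k-1$. At each step, decrease it by one with probability $u/(u+\Gamma)$. Let

$$B_{k,\Gamma}=1+\frac1\Gamma\,\mathbb E[\,u\text{ after }k+\Gamma-1\text{ steps}\,].$$

Sharper estimates appear in [10], but the following suffices here.

**Lemma 2.** For $1\le\Gamma\le k$ and $\Lambda=\ln(k/\Gamma)$, we have $B_{k,\Gamma}\ge\Lambda-\ln(1+2\Lambda)$.

(Proof in A.1.)

## 3 The leading constants

**One point per node.** We begin with ordinary seeding.

**Theorem 3.** Let $k\ge2$ and $\Delta\ge0$. Every seeding rule with $k+\Delta$ rounds has ratio at least $2B_{k,\Delta+1}$ on Euclidean inputs. This holds even if the rule is told the distance from every point to every chosen center.

(Proof in A.3.) The loss comes from wasted draws, as in [1, 10, 15]. The difference is that the wasteful points here cannot be told apart from the useful ones. The theorem has three consequences.

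First, for $\Delta=0$ the bound is at least $2\ln k-2\ln\ln k-O(1)$, while $k$-means++ has ratio at most $2\ln k+4$ [15, Corollary 1.2]. The best ratio of any seeding rule is therefore $(2+o(1))\ln k$.

Second, discarding centers cannot lower the cost. The bound thus covers any method that evaluates $k+\Delta$ candidates against the data in this way and keeps $k$ of them. Choo et al. [6] obtain a constant approximation with $\Delta=\varepsilon k$ local search steps. No method of this kind has constant expected ratio with $\Delta=o(k)$.

Third, the proof gives the same bound for metric $k$-median. There, $k$-median++ with $\Delta\ge1$ extra centers has ratio exactly $2B_{k,\Delta}$ [10]. So for that problem no change of rule gains more, in the worst case, than one extra draw.

**Nodes with spread.** The next bound holds for every division of the budget between optimum and spread.

**Theorem 4.** Let $k\ge4$, $\Delta\ge0$, $\varepsilon\in(0,1)$ and $\theta\in[0,1]$. For every coordinator there are a number $W>0$ and an input with nodes of equal size, in dimension $O(\varepsilon^{-2}\log((k+\Delta)/\varepsilon))$, such that

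$$2\phi_{\rm opt}\le(1-\theta)W,\qquad \phi_s\le\theta W,\qquad \mathbb E[\phi]\ge(1-\varepsilon)\,B_{k-2,\Delta+2}\cdot W.$$

(Proof in A.4.) Hence any guarantee of the form

$$\mathbb E[\phi]\le(1+o(1))\ln k\cdot(a\,\phi_{\rm opt}+b\,\phi_s)\tag{1}$$

has $a\ge2$ and $b\ge1$. The case $\theta=1$ shows that the spread is multiplied by $\ln k$ even when the data occupy at most $k$ locations. The constant 1 is the right one.

**Theorem 5.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, on every input, D$k$-means++ satisfies

$$\mathbb E[\phi]\le\big((1+\varepsilon)H_{k-1}+16\big)\,\phi_s+C_\varepsilon(1+H_{k-1})\,\phi_{\rm opt}.$$

(Proof in A.5.) So the infimum of $b$ in (1), over all coordinators and all finite $a$, is exactly 1.

## 4 Three dimensions

We return to one point per node, with only nearest-center distances reported.

**Definition 6.** A seeding rule is *regular* if **at least one** of the following holds.

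- **(R1)** It is not told $k$, and its ratio on $\mathbb R^3$ is finite for each $k$.
- **(R2)** It receives the reports rounded down to $p$ significant binary digits, where $p$ is any function of $k$.
- **(R3)** For each $k$ its ratio is finite on the class of finite metric spaces, with squared distances as costs.

The finite ratios may grow arbitrarily fast with $k$. Condition (R3) holds for any rule that has some guarantee, depending only on $k$, proved from the triangle inequality alone. The $k$-means++ rule satisfies (R1) and (R3), and keeps an $O(\log k)$ ratio under (R2) with a few digits [8].

**Theorem 7.** Every regular seeding rule has ratio at least $(\frac16-o(1))\ln k$ on $\mathbb R^3$. The $o(1)$ term does not depend on the rule.

(Proof in A.6.) Ignorance of $k$ is not by itself an obstacle: with access to all distances, a constant ratio is possible for all $k$ at once [12].

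The instance consists of many *threads*. These are segments that leave a common axis at right angles, from slightly different positions and in hidden directions. Each ends in a *target* point. Threads with a common direction end in a tight cluster, and one thread ends in a lone decoy.

Heavy sites along the threads force the rule to advance on all threads together, in very small steps. Each point then stays closest to a center on its own thread, so the reports say nothing about the directions. When the scaffold is complete, all targets look alike, and opening one affects only its own cluster. The rule must now collect the clusters blindly, as in Theorem 3.

## 5 Discussion and Conclusion

With the messages of [14], the factor $\log k$ cannot be removed from either term of the distributed guarantee. The leading constants can fall from $(10,6)$ to $(2,1)$ at best. The constant 2 is attained when the spread is zero, and the constant 1 is approached by Theorem 5. We have not shown that one coordinator attains both at once.

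Three other questions remain:

- A gap of $2\ln\ln k+O(1)$ separates Theorem 3 from the ratio of $k$-means++.
- Theorem 7 leaves open the plane. It also leaves open rules that combine knowledge of $k$, exact arithmetic and Euclidean rigidity.
- The instances of Theorem 7 have multiplicities at least exponential in $k$. We do not know whether polynomially many points suffice.

## References

1. D. Arthur, S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA 2007.
2. E. Bamas, S. G. Nagarajan, O. Svensson. An analysis of $D^\alpha$ seeding for k-means. arXiv:2310.13474.
3. R. Bhattacharjee, M. Moshkovitz. No-substitution k-means clustering with adversarial order. arXiv:2012.14512.
4. A. Bhattacharya, R. Jaiswal, N. Ailon. A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912.
5. T. Brunsch, H. Röglin. A bad instance for k-means++. Theoretical Computer Science, 2013.
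6. D. Choo, C. Grunau, J. Portmann, V. Rozhoň. k-means++: few more steps yield constant approximation. arXiv:2002.07784.
7. S. Dasgupta. Algorithms for k-means clustering. Lecture notes, UC San Diego, 2013.
8. C. Grunau, A. A. Özüdoğru, V. Rozhoň. Noisy k-means++ revisited. ESA 2023.
9. C. Grunau, A. A. Özüdoğru, V. Rozhoň, J. Tětek. A nearly tight analysis of greedy k-means++. arXiv:2207.07949.
10. H. Kaplan, D. Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544.
11. K. Makarychev, A. Reddy, L. Shan. Improved guarantees for k-means++ and k-means++ parallel. arXiv:2010.14487.
12. R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.
13. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. arXiv:1301.0587.
14. R. Nock, R. Canyasse, R. Boreli, F. Nielsen. k-variates++: more pluses in the k-means++. arXiv:1602.01198.
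15. A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573.

## Appendix on Proofs

### A.1 Proof of Lemma 2

Let $g(u)=u+\Gamma H_u$. For $u\ge1$ we have $g(u)-g(u-1)=(u+\Gamma)/u$, so each step lowers $\mathbb E[g]$ by at most 1. At the end,

$$\mathbb E[g(u)]\ge\Gamma(H_{k-1}-1)\ge\Gamma(\ln k-1).$$

Put $\rho=\mathbb E[u]/\Gamma$. From $H_u\le\ln(1+2u)$ and Jensen's inequality,

$$\ln k-1\le\rho+\ln(1+2\Gamma\rho)\le\rho+\ln\Gamma+\ln(1+2\rho).$$

Thus $1+\rho\ge\Lambda-\ln(1+2\rho)$. This gives the claim if $\rho\le\Lambda$, and the claim is trivial otherwise. ∎

### A.2 Hidden blocks

All three lower bounds use the following setting. Some nodes receive labels through a uniformly random arrangement of a fixed multiset, independently of the coordinator's random bits. Each label $1,\dots,q$ is used $J$ times, and the nodes bearing it form a *block*. The other labelled nodes are *decoys*. A labelled node is *exposed* once it, or another node of its block, has been picked.

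**Lemma 8.** Suppose that after each round, everything the coordinator has been told is determined by its picks and the labels of the exposed nodes.

(a) Condition on the random bits and the exposed labels. If $u\ge 1$ blocks and $z$ decoys are unexposed, the next pick exposes a block with probability at most $uJ/(uJ+z)$.

(b) Let $\Gamma\ge1$ be an integer and $s=q+\Gamma$. If there are at least $\Gamma J+s$ decoys, the expected number of unexposed labelled nodes after $s$ picks is at least $\Gamma J\cdot B_{q+1,\Gamma}$.

*Proof.* Fix the random bits. By induction on the rounds, permuting the labels of the currently unexposed nodes changes none of the picks, exposures or messages so far. These labels are therefore uniformly arranged, given the conditioning. Picking an unexposed labelled node exposes a block with probability $uJ/(uJ+z)$, and any other pick exposes none. This proves (a).

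In (b) we always have $z\ge\Gamma J$, so $u$ drops with probability at most $u/(u+\Gamma)$. Couple it with the equal-mass process so that, whenever the two counters are equal, $u$ drops only if the other does. Then $u$ never falls below the other counter. At least $J(u+\Gamma)$ labelled nodes are unexposed at the end, which gives (b). ∎

Each proof below bounds the cost averaged over the random labels, and bounds $\phi_{\rm opt}$ and $\phi_s$ for every labelling. Some fixed labelling is then the required input.

### A.3 Proof of Theorem 3

Let $q=k-1$, $\Gamma=\Delta+1$, $s=q+\Gamma=k+\Delta$ and $N=\Gamma J+s$. Take a regular simplex with $q+N$ vertices and unit edges. Put $J$ points on each of $q$ vertices (the blocks), and one point on each other vertex (the decoys). Assign the points to the nodes in uniformly random order.

The distance from a point to a chosen center is 0 if they share a vertex, and 1 otherwise. So Lemma 8 applies even when all these distances are revealed. Every unexposed node costs 1, which gives $\mathbb E[\phi]\ge\Gamma J\cdot B_{k,\Delta+1}$.

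Centers at the $q$ blocks and at the centroid of the decoys give $\phi_{\rm opt}\le(N-1)/2$. Letting $J\to\infty$ proves the theorem.

For metric $k$-median, replace the centroid by an additional point of the space at distance $1/2$ from all vertices. The optimum is then at most $N/2$, and the rule's cost is unchanged. ∎

### A.4 Proof of Theorem 4

Let $\eta=\varepsilon/4$, $q=k-3$, $\Gamma=\Delta+2$ and $s=q+\Gamma=k+\Delta-1$. Let $J=m=\lceil(s+1)/\eta\rceil$ and $N=\Gamma J+s+1$, so that $N\le(1+\eta)\Gamma J$.

**The input.** Choose $q+N$ unit vectors $y_j$ with pairwise inner products at most $\eta$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(\eta^{-2}\log(q+N))$. Add two further orthonormal directions $e_0,e_1$, and set

$$\lambda=\frac1{2(1-\eta)},\qquad v_j=\sqrt{1-\lambda}\,e_0+\sqrt\lambda\,y_j,\qquad \zeta=\sqrt m\,e_1.$$

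Then $\|v_j\|=1$, and $\|v_i-v_j\|\ge1$ for $i\ne j$. Every node holds $m$ points. There are four kinds of nodes, placed in uniformly random order:

- for each $j\le q$, a block of $J$ nodes, each holding $m$ copies of $v_j$;
- $\lfloor(1-\theta)N\rfloor$ *simple* decoys, each holding $m$ copies of its own vector $v_j$ with $j>q$;
- $\lfloor\theta N\rfloor$ *mixed* decoys, each holding $m-1$ copies of $0$ and one copy of $\zeta$;
- *anchors*, each holding $m$ copies of $0$, numerous enough to form at least a fraction $1-\eta$ of all nodes.

Let $W=Nm/(1-\eta)$. The $k$ centers $0,\zeta,v_1,\dots,v_q,\sqrt{1-\lambda}\,e_0$ give

$$\phi_{\rm opt}\le(1-\theta)Nm\lambda=(1-\theta)W/2.$$

Only the mixed decoys have spread, $m-1$ each, so $\phi_s\le\theta W$.

**The run.** Generate the nodes' draws from independent uniform indices in $[m]$, one per round, with $\zeta$ stored at index $m$. Consider the event that the first pick is an anchor and none of the next $s$ indices equals $m$. It has probability at least $(1-\eta)^2$. Condition on this event and on the set of anchors. The other nodes are still uniformly arranged, independently of the random bits.

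Now $0$ is a center from the first round on, and $\zeta$ never becomes one. Anchors, exposed block nodes and exposed simple decoys report 0. Every other node reports exactly $m$, because $0$ is a nearest center for all its points.

There are at least $N-1=\Gamma J+s$ decoys, so Lemma 8(b) applies to the remaining $s$ rounds. Therefore

$$\mathbb E[\phi]\ge(1-\eta)^2\,m\Gamma J\,B_{k-2,\Delta+2}\ge\frac{(1-\eta)^3}{1+\eta}\,B_{k-2,\Delta+2}\,W\ge(1-\varepsilon)B_{k-2,\Delta+2}\,W.\qquad∎$$

### A.5 Proof of Theorem 5

We use Dasgupta's potential [7] and the reference points of [14]. As in [10], not every draw from a cluster counts as covering it. The additional step is to track separately the clusters that supply a reference and those that receive a center.

**Notation.** Treat repeated points as distinct. Let $P(a,y)=1/m_i$ if $a$ and $y$ both belong to node $i$, and $P(a,y)=0$ otherwise. Then $P$ is symmetric, its rows sum to 1, and

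$$\sum_{a,y}P(a,y)\|a-y\|^2=2\phi_s.\tag{2}$$

Let $D(a)$ be the squared distance from $a$ to the current centers, and let $T=\sum_aD(a)$. A round of D$k$-means++ amounts to drawing a *reference* $a$ with probability $D(a)/T$, and then a center $y\sim P(a,\cdot)$. In the first round the reference is uniform, and so the center is uniform too.

Fix an optimal partition into $k$ clusters, allowing empty ones. A cluster $A$ has centroid $\mu_A$, optimal cost $\phi_A$ and current cost $w_A$. Recall that $\phi(A;c)=\phi_A+|A|\|c-\mu_A\|^2$, so $\sum_{a\in A}\phi(A;a)=2|A|\phi_A$. As in [1], averaging the squared triangle inequality gives, for $a\in A$,

$$D(a)\le\frac2{|A|}\big(w_A+\phi(A;a)\big).\tag{3}$$

Since $\phi(A;\mathcal C\cup\{y\})\le\min\{w_A,\phi(A;y)\}$, it follows that for every point $y$,

$$D(a)\,\phi(A;\mathcal C\cup\{y\})\le\frac{2w_A}{|A|}\big(\phi(A;y)+\phi(A;a)\big).\tag{4}$$

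Fix $\kappa\ge4$. The *core* of $A$ consists of its points with $\|y-\mu_A\|^2\le\kappa^2\phi_A/|A|$. At most $|A|/\kappa^2$ points of $A$ lie outside it.

A cluster is *fresh* if it has neither been covered nor supplied a reference. A round with reference $a$ and center $y$ in an uncovered cluster $A$ *covers* $A$ if at least one of the following holds:

1. it is the first round;
2. $y$ is in the core of $A$;
3. $A$ is fresh before the round and $D(a)\le\kappa D(y)$.

A round that covers no cluster is *lost*. If $T$ reaches 0, we regard the remaining rounds as lost. All costs are then zero, and (6) below holds trivially with $h=0$.

**Clusters that are not fresh.** Let $X_A$ be the cost of $A$ just after it first supplies a reference. Let $Z_A$ be its cost just after it is covered. Each is 0 if the event never occurs. Put $X=\sum_AX_A$ and $Z=\sum_AZ_A$. At all times, the total cost $Y$ of the clusters that are not fresh is at most $X+Z$.

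By (4), given that the reference lies in $A$, the expected new cost of $A$ is at most

$$6\phi_A+2\sum_{a\in A,\,y}P(a,y)\|y-\mu_A\|^2\le10\phi_A+4\sum_{a\in A,\,y}P(a,y)\|a-y\|^2.$$

In the first round this expectation equals $\phi_A+\sum_{a\in A,y}P(a,y)\|y-\mu_A\|^2$, which is no larger. By (2),

$$\mathbb E[X]\le10\phi_{\rm opt}+8\phi_s.$$

Cases 1 and 2 contribute at most $2\phi_A$ and $(1+\kappa^2)\phi_A$ to $\mathbb E[Z_A]$. While $A$ is fresh, a round falls in case 3 with center $y\in A$ with probability at most $\kappa D(y)/T$. By (4) with $a=y$, that round contributes at most $8\kappa\phi_A\cdot w_A/T$. A cluster supplies a reference at most once while fresh, so the expected sum of $w_A/T$ over these rounds is at most 1. Hence

$$\mathbb E[Z]\le(3+8\kappa+\kappa^2)\phi_{\rm opt}\le4\kappa^2\phi_{\rm opt}.$$

**Lost rounds.** A round after the first is lost with probability $h/T$, where $h$ is the sum of $P(a,y)D(a)$ over the losing pairs $(a,y)$.

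If $D(a)>\kappa D(y)$, the triangle inequality gives $D(a)\le(1-\kappa^{-1/2})^{-2}\|a-y\|^2$. At most one of $(a,y)$ and $(y,a)$ is of this kind. By (2), such pairs contribute at most $(1-\kappa^{-1/2})^{-2}\phi_s$.

In every other losing pair $D(a)\le\kappa D(y)$, and there are two possibilities for $y$.

- It lies in a covered cluster. The sum of $D(y)$ over all such points is at most $Z$.
- It lies outside the core of a cluster $A$ that has already supplied a reference. By (3), the sum of $D(y)$ over such points of $A$ is at most $2X_A/\kappa^2+4\phi_A$.

So at all times

$$h\le h^*:=(1-\kappa^{-1/2})^{-2}\phi_s+\kappa Z+2X/\kappa+4\kappa\phi_{\rm opt}.\tag{5}$$

**Fresh clusters.** After round $t$, let $U$ be the total cost of the fresh clusters and $V$ the number of lost rounds. There are $u=k-t+V$ uncovered clusters. Let $x=V/u$, with $x=0$ if $V=0$. Then $xU=0$ after round 1, and $xU=U$ after round $k$.

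Let $t<k$, so that $V\le u-1$, and mark values after the next round with primes. Put $\gamma=V/(u(u-1))$, with $\gamma=0$ if $V=0$. Then $x'-x$ equals $\gamma$ if the round covers a cluster, and equals $1/u\ge\gamma$ if it is lost. Since $x\le1$, the values of $\gamma$ sum to at most 1 along every run.

There are at most $u$ fresh clusters, and one that supplies the reference stops being fresh. By Cauchy–Schwarz and $T=U+Y$,

$$\mathbb E[U'\mid\text{past}]\le U-\frac{U^2}{uT}\le\Big(1-\frac1u\Big)U+\frac Yu.$$

Now $(x+\gamma)(1-1/u)=x$, $(x+\gamma)/u=\gamma$ and $U'\le T$. Therefore

$$\mathbb E[x'U'\mid\text{past}]\le(x+\gamma)\,\mathbb E[U'\mid\text{past}]+\frac hT\cdot\frac Tu\le xU+\gamma Y+\frac h{k-t}.\tag{6}$$

Summing (6) over $t=1,\dots,k-1$ bounds the expected final $U$ by $\mathbb E[X+Z]+H_{k-1}\mathbb E[h^*]$. Adding the final $Y$ and using (5),

$$\mathbb E[\phi]\le H_{k-1}\Big[\Big((1-\kappa^{-1/2})^{-2}+\frac{16}\kappa\Big)\phi_s+5\kappa^3\phi_{\rm opt}\Big]+16\phi_s+(20+8\kappa^2)\phi_{\rm opt}.$$

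Taking $\kappa$ large in terms of $\varepsilon$ completes the proof. ∎

### A.6 Proof of Theorem 7

Fix a large $k$. We may assume that the rule's ratio on $\mathbb R^3$ is finite for this $k$.

**Parameters.** For an integer $q\ge3$, set

$$J=\lceil\ln^2q\rceil,\quad N=qJ+1,\quad r=\frac1q,\quad \beta=\frac r{\sqrt{JN^3}},\quad L=2q^2JN^3,\quad \delta=\frac{1-r}L.$$

These choices give

$$2\delta\le\beta^2,\qquad\delta\le r,\qquad N(N\beta)^2=r^2/J.\tag{7}$$

Take the largest $q$ with $N(L+1)+q\le k$. Since $N(L+1)=\Theta(q^6J^5)$, we have $\ln q=(\frac16-o(1))\ln k$. Let $K=k-q$.

**The input.** Let $\sigma:[N]\to\{0,\dots,q\}$ be uniformly random subject to taking the value 0 once and every other value $J$ times. Thread $i$ consists of the points

$$\pi(i,\rho)=\Big(i\beta,\ \rho\cos\frac{2\pi\sigma(i)}{q+1},\ \rho\sin\frac{2\pi\sigma(i)}{q+1}\Big),\qquad0\le\rho\le1.$$

We call $\rho$ the radius. The *sites* $s_1,\dots,s_K$ are listed in this order:

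- first, $K-N(L+1)$ padding sites $(-j\beta,0,0)$, for $j=1,2,\dots$;
- then layers $\ell=0,1,\dots,L$, where layer $\ell$ is $\pi(1,\ell\delta),\dots,\pi(N,\ell\delta)$.

Site $s_t$ carries $kM^{K+1-t}$ points, for a large integer $M$. Each *target* $\pi(i,1)$ carries one point. Every point is its own node, and the numbering of the nodes does not depend on $\sigma$. The targets are the labelled nodes of A.2, and the target with label 0 is the only decoy.

Place centers at the $K$ sites and at one target of each block. The decoy is at distance $r$ from the last site of its thread, and each block has diameter at most $N\beta$. By (7),

$$0<\phi_{\rm opt}\le(1+1/J)\,r^2.\tag{8}$$

**Lemma 9 (the scaffold reveals nothing).** If the centers are $s_1,\dots,s_t$ with $t\le K$, the reports do not depend on $\sigma$. If the centers are all the sites and some targets, the reports are determined by the picks and the exposed labels, and every unexposed target costs $r^2$.

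*Proof.* Distances to centers on the axis do not depend on $\sigma$. So suppose that layer 0 is complete, and let $\ell$ be the last complete layer. All centers then have radius at most $(\ell+1)\delta$.

A data point that is not at a center is some $\pi(i,\rho)$ with $(\ell+1)\delta\le\rho\le1$. Its squared distance to any center outside thread $i$ is at least

$$\beta^2+(\rho-\ell\delta-\delta)^2\ \ge\ \beta^2-2\delta+(\rho-\ell\delta)^2\ \ge\ (\rho-\ell\delta)^2.$$

The last quantity is its squared distance to the center $\pi(i,\ell\delta)$. So it has a nearest center on its own thread, at a distance equal to a difference of radii. This proves the first claim. It also shows that every target costs $r^2$ once all sites are centers.

Targets with different labels are at distance at least $2\sin\frac\pi{q+1}\ge\frac4{q+1}\ge r$. Opening a target therefore affects only its own block. Within a block, targets $i$ and $j$ are at distance $|i-j|\beta$. This proves the second claim. ∎

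Let $F$ be the event that the first $K$ centers are $s_1,\dots,s_K$, in that order. By Lemma 9, $F$ depends only on the rule's random bits, and not on $\sigma$.

**Lemma 10 (the scaffold is forced).** For a regular rule, $\Pr[F]\to1$ as $M\to\infty$.

*Proof.* Fix $\sigma$ and $t\le K$. Let $E_t$ be the event that the first $t-1$ picks are nodes of $s_1,\dots,s_{t-1}$, in order, and the next pick is not a node of $s_t$. It suffices to show that $\Pr[E_t]=O(1/M)$. Implied constants may depend on anything except $M$. Note that only $O(M^{K-t})$ points lie outside $s_1,\dots,s_t$.

*Under (R1).* Stop the run after $t$ rounds, as in lower bounds for online clustering [3]. The optimum with $t$ centers is positive and $O(M^{K-t})$. On $E_t$, site $s_t$ costs $\Omega(M^{K+1-t})$. The ratio for $t$ centers is finite, so $\Pr[E_t]=O(1/M)$.

*Under (R2) or (R3).* Build a second input by distributing the points of $s_t$ among $k-t+1$ *twins*, each receiving at least $M^{K+1-t}$ points. The twins are distinct from each other and from all other locations, and they do not depend on $M$. We place them so that the rule receives the same reports in both inputs whenever the centers are $s_1,\dots,s_j$ with $j<t$.

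- Under (R3), each twin inherits the distances from $s_t$ to all other locations. The distance between two twins is the smallest positive distance in the original input. This defines a metric.
- Under (R2), let $e$ be the outward unit direction of the thread of $s_t$. For a padding site, let $e$ be any unit vector orthogonal to the axis. No earlier site has a larger radius, so $\langle e,s_t-s_j\rangle\ge0$ for $j<t$. Put the twins at $s_t+\tau e$ for distinct small $\tau>0$. The affected reports are positive and increase by arbitrarily little, so their rounded-down values are unchanged.

The first $t$ picks thus have the same law in both inputs, and $E_t$ has the same probability.

In the second input, $s_1,\dots,s_{t-1}$ and the twins form $k$ centers, so the optimum is $O(M^{K-t})$. It is also positive, since there are more than $k$ locations. On $E_t$, only $k-t$ rounds remain for $k-t+1$ twins. Some twin receives no center and costs $\Omega(M^{K+1-t})$. The ratio is finite on metric spaces under (R3), and on $\mathbb R^3$ by our assumption under (R2). So again $\Pr[E_t]=O(1/M)$. ∎

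**Conclusion.** Condition on $F$. The labelling $\sigma$ is still uniform, $q$ rounds remain, and Lemma 8 applies by Lemma 9.

All blocks end up exposed only if each remaining round exposes a new one. As long as this keeps happening, the decoy stays unexposed. By Lemma 8(a), the probability of exposing all blocks is at most

$$\prod_{u=1}^q\frac{uJ}{uJ+1}\le\frac1{1+H_q/J}.$$

Otherwise some block remains unexposed, and it costs $Jr^2$. Together with (8), this shows that for some $\sigma$,

$$\frac{\mathbb E[\phi]}{\phi_{\rm opt}}\ \ge\ \Pr[F]\cdot\frac J{J+1}\cdot\frac J{J+H_q}\cdot H_q.$$

Let $M\to\infty$ and apply Lemma 10. Since $J=\lceil\ln^2q\rceil$, the ratio of the rule is at least $(1-o(1))\ln q=(\frac16-o(1))\ln k$. ∎
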